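# A Simple Proof for Online Adaptive Mahalanobis Distance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Reddy and Song stated a data structure that estimates Mahalanobis distances under adaptive queries, supports updates to the metric and the points, and samples a point in proportion to its distance from a query. Their analysis imports a uniform concentration theorem for Gaussian sketches. We give a short, self-contained proof of their theorem that needs only the triangle, Chebyshev and Jensen inequalities. Our data structure stores no randomness, so every operation withstands adaptive queries and adaptive updates. The original sampler rests on a false identity, and we replace it by an exact rejection sampler that meets the stated time bound in expectation. We also show that this bound cannot hold in the worst case in the algebraic model in which the original sampler operates.

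## 1 Introduction

Metric learning algorithms commonly output a matrix $U\in\mathbb R^{k\times d}$ and measure distances by $\|x-y\|_A=\sqrt{(x-y)^\top A(x-y)}$, where $A=U^\top U$. In an online system the matrix and the data keep changing, and a request may depend on earlier answers. Qin, Reddy and Song [QRS23] captured this setting in the following problem.

**Definition 1 (Online Adaptive Mahalanobis Distance Estimation [QRS23]).** Maintain $U\in\mathbb R^{k\times d}$ and $x_1,\dots,x_n\in\mathbb R^d$ under the operations below. Here $\varepsilon,\delta\in(0,1)$, and $d_i=\|q-x_i\|_A$ for a query $q\in\mathbb R^d$.

- **Initialize**$(U,\{x_i\},\varepsilon,\delta)$ preprocesses the input.
- **UpdateU**$(u,a)$ adds $u\in\mathbb R^d$ to row $a$ of $U$.
- **UpdateX**$(z,i)$ replaces $x_i$ by $z$.
- **QueryPair**$(i,j)$ returns $\|x_i-x_j\|_A$ up to a factor $1\pm\varepsilon$, with probability at least $1-\delta$.
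- **QueryAll**$(q)$ returns all of $d_1,\dots,d_n$ up to a factor $1\pm\varepsilon$, with probability at least $1-\delta$.
- **SampleExact**$(q)$ returns $i$ with probability exactly $d_i/\sum_j d_j$, provided this sum is nonzero.

Their main result [QRS23, Theorem 10] gives a time bound for each operation, and guarantees QueryAll against adaptive queries. Our Theorem 4 obtains the same six bounds for all values of the parameters by an elementary argument. It also extends the adaptivity guarantee to every operation.

The sampling bound needs a qualification. Lemma 16 of [QRS23] computes a sum of distances $\sum_\ell\|q-x_\ell\|_A$ from the vector sum $\sum_\ell x_\ell$. This cannot be done: on the line, with $U=1$ and $q=0$, the point sets $\{1,-1\}$ and $\{2,-2\}$ have the same vector sum and different sums of distances. We therefore give a different sampler. Its output distribution is exact, and its time bound holds **in expectation**, whereas the original procedure takes a bounded number of steps. Appendix A shows that the worst-case version of the claim is false in the model of Section 3.1. The proof of Theorem 4 does not use that appendix.

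**Roadmap.** Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 outlines the argument. Section 5 constructs a deterministic sketch. Section 6 states the main theorem and treats updates and distance queries. Section 7 treats sampling, and Section 8 concludes.

## 2 Related Work

**Sketching.** Our estimator is that of Alon, Matias and Szegedy [AMS99], applied to the four-wise independent signs of Alon, Babai and Itai [ABI86]. Enumerating such a sample space to get an explicit embedding of Euclidean space goes back to Berger [Ber97] and to Linial, London and Rabinovich [LLR95]. Ailon and Liberty [AL09] apply these sign matrices quickly through the Walsh–Hadamard transform. The two lemmas of Section 5 are thus classical, and we include their proofs. Our observation is that the whole sample space fits within the update times of [QRS23].

**Adaptive distance estimation.** Cherapanamjeri and Nelson [CN20] store many Gaussian sketches and consult a fresh random subset for each query. Their key result is that, with high probability, every vector is preserved by most of the sketches. This is the result imported as Lemma 6 of [QRS23]. In [CN22] they obtain faster updates from a uniform concentration inequality for randomized Hadamard transforms. We keep their idea of sampling at query time, but need no uniform concentration.

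**Sampling by distance.** Chechik, Cohen and Kaplan [CCK15] show that distances from a few random base points, mixed with the uniform distribution, give sampling probabilities suitable for any query. Shah, Agrawal and Jaiswal [SAJ25] sample by squared distance, using rejection from a related proposal. Distances from a base point are expensive to maintain, since moving that point changes all of them. We bound them by path lengths in the de Bruijn graph [dB46]. Barhum, Goldreich and Shraibman [BGS07] used such canonical paths to approximate the average distance in a metric space from the edges of a fixed sparse graph. We have not seen these paths used for exact dynamic sampling.

## 3 Preliminaries

### 3.1 Notation

Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. In running times, $\log x$ means $\max\{1,\log_2x\}$. The bounds of [QRS23] use the parameters

$$
m=\Theta(\varepsilon^{-2}),\qquad R=\Theta(\log(n/\delta)),\qquad L=\Theta\big((d+\log(1/\delta))\log(d/\varepsilon)\big).
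$$

We take $m=\lceil32/\varepsilon^2\rceil$, and let $R$ be the least odd integer with $2^{-R}\le\delta/n$. About $L$ we use only that $L=\Omega(d\log d)$.

We work on a real RAM. The operations $+,-,\times,\div,\sqrt{\cdot}$ and comparison on reals have unit cost, as do the usual operations on words of logarithmic length. There is no rounding of reals to words. A random step either draws a uniform index from a word-sized range or flips a coin with a computed bias. The query and sampling procedures of [QRS23] fit this model.

### 3.2 Background

We use three textbook algorithms:

- The median of $R$ numbers can be found in $O(R)$ time.
- The Walsh–Hadamard transform $\hat v(s)=\sum_g(-1)^{\langle s,g\rangle}v(g)$, where $s,g\in\mathbb F_2^{\,r}$, can be computed in $O(r2^r)$ time.
- For a positive semidefinite $A\in\mathbb R^{d\times d}$, Cholesky elimination finds $V\in\mathbb R^{d\times d}$ with $V^\top V=A$ in $O(d^3)$ time. A zero pivot has a zero row and column, and is skipped.

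We also use a *sum tree*. Given weights $w(e)\ge0$ for $e\in\{0,1\}^{h+1}$, it stores in an array, for every prefix $s$, the total weight $W(s)$ of the strings that begin with $s$. Building it takes $O(2^h)$ time, and changing one weight takes $O(h)$ time. If $W(s)>0$, the procedure **Descend**$(s)$ extends $s$ bit by bit, choosing between $s0$ and $s1$ in proportion to $W$. It takes $O(h)$ time and returns each extension $e$ with probability $w(e)/W(s)$.

## 4 Technique Overview

Set $y_i=Ux_i$, so that Mahalanobis distances become Euclidean distances. We store the vectors $y_i$ and two objects derived from them deterministically.

The first is a table of $O(k^2)$ signed sums of the coordinates of each $y_i$. A random entry of the difference of two tables has the right second moment and a bounded fourth moment. Chebyshev's inequality then gives distance estimates.

The second is a sum tree holding the edge lengths of a constant-degree graph on the points. Moving a point changes $O(1)$ lengths. To sample, we go from the query to a random point and then follow a path of $O(\log n)$ edges to the target. The length of this route is an upper bound on the true distance, and on average it is only $O(\log n)$ times larger. The tree lets us draw a target in proportion to its route length, and rejection corrects the distribution.

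An adversary has nothing to learn about the memory, and each query uses new coins. It therefore suffices to analyze one operation on one fixed input.

## 5 A Deterministic Sketch for Distance Estimation

Let $K=2^\ell$ be the least power of two with $K\ge\max\{k,2\}$. Pad $y\in\mathbb R^k$ with zeros and index its coordinates by the field $\mathbb F_K$. Identify $\mathbb F_K^2$ with $\mathbb F_2^{2\ell}$ as an additive group, and define the linear map $F$ by

$$
(Fy)_s=\sum_{a\in\mathbb F_K}(-1)^{\langle s,(a,a^3)\rangle}\,y_a,\qquad s\in\mathbb F_2^{2\ell}.
$$

This is the Walsh–Hadamard transform of the vector with $y_a$ in position $(a,a^3)$ and zeros elsewhere. It can be computed in $O(k^2\log k)$ time, which also covers constructing the field by a trial-division search for an irreducible polynomial.

**Lemma 2 (Moments).** *For every $y$ and uniformly random $s$, the variable $X=(Fy)_s$ satisfies $\mathbb E[X^2]=\|y\|^2$ and $\mathbf{Var}[X^2]\le2\|y\|^4$.*

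*Proof.* The mean of $(-1)^{\langle s,g\rangle}$ is $1$ if $g=0$ and $0$ otherwise. This gives $\mathbb E[X^2]=\|y\|^2$. It also shows that $\mathbb E[X^4]$ is the sum of $y_ay_by_cy_e$ over the solutions of

$$
a+b+c+e=0,\qquad a^3+b^3+c^3+e^3=0.
$$

In characteristic two, substituting $e=a+b+c$ turns the second equation into $(a+b)(b+c)(c+a)=0$. The solutions are therefore exactly the quadruples that split into two equal pairs. Hence $\mathbb E[X^4]=3\|y\|^4-2\sum_ay_a^4\le3\|y\|^4$. ∎

For a table $f$, the procedure **Estimate**$(f)$ forms $R$ independent averages, each of $m$ values $f_s^2$ at independent uniform positions $s$. It returns the square root of their median. It reads $mR$ entries and takes $O(mR)$ time.

**Lemma 3 (Estimate).** *For every $y$, Estimate$(Fy)$ lies in $(1\pm\varepsilon)\|y\|$ with probability at least $1-\delta/n$.*

*Proof.* The case $y=0$ is immediate. Otherwise, call an average bad if it is outside $(1\pm\varepsilon)\|y\|^2$. By Lemma 2 and Chebyshev's inequality, each average is bad with probability at most $2/(m\varepsilon^2)\le1/16$. The median is bad only if at least $R/2$ averages are bad. By a union bound over subsets, this has probability at most $2^R\cdot16^{-R/2}=2^{-R}\le\delta/n$. Taking the square root does not increase the relative error. ∎

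## 6 Online Adaptive Mahalanobis Distance Maintenance

We describe the data structure for $k\le d<n$. Lemma 5 covers the remaining cases.

Let $h=\lceil\log_2n\rceil$. We read a string $\alpha\in\{0,1\}^h$ as a binary integer and let it *name* the index $1+(\alpha\bmod n)$. Since $n\le2^h<2n$, each index has at most two names, and exactly one name less than $n$. If $\alpha$ names $i$, we write $y_\alpha$ and $d_\alpha$ for $y_i$ and $d_i$. For $e\in\{0,1\}^{h+1}$, with first $h$ bits $e^-$ and last $h$ bits $e^+$, define

$$
w(e)=\|y_{e^-}-y_{e^+}\|. \tag{1}
$$

These are the edge lengths of the de Bruijn graph.

**Algorithm 1.** Members, updates and distance queries.

```text
members:  U;  x_i, y_i, f_i for i in [n];  a sum tree W

Initialize(U, {x_i}, ε, δ)
    for i in [n]:  y_i ← U x_i,  f_i ← F y_i
    build W on the weights (1)

UpdateU(u, a)
    add u to row a of U and run Initialize again

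UpdateX(z, i)
    x_i ← z,  y_i ← U z,  f_i ← F y_i
    reset in W the weights (1) that involve y_i

QueryPair(i, j)
    return Estimate(f_i − f_j), subtracting only the entries read

QueryAll(q)
    v ← U q
    return ‖v − y_i‖ for all i in [n]
```

**Theorem 4 (Main result).** *For all $n,k,d\ge1$ and $\varepsilon,\delta\in(0,1)$, there is a data structure for Definition 1 with the following running times.*

- *Initialize: $O((m+d)knL)$.*
- *UpdateU: $O((m+d)nL)$.*
- *UpdateX: $O((m+d)kL+\log n)$.*
- *QueryPair: $O(mR)$.*
- *QueryAll: $O((m+d)knR)$.*
- *SampleExact: $O(\log^2n+kd\log n)$ in expectation.*

*The first five bounds hold in the worst case. The guarantee of each call holds conditionally on the entire past, even if all queries and updates are chosen by an adversary who sees the earlier answers and the memory.*

*Proof.* By Lemma 5 we may assume $k\le d<n$. Lemmas 6–9 and 11 prove the guarantees for any fixed input and request. The memory is determined by the current $U$ and $x_1,\dots,x_n$. Conditioning on the past and on the current request fixes all of these, while the coins of the current call remain independent. The same guarantees therefore hold against an adaptive adversary. ∎

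**Lemma 5 (Other dimensions).** *It suffices to analyze the above data structure for $k\le d<n$.*

*Proof.* If $n\le d$, brute force meets every bound. Store $U$, all $x_i$ and $y_i$, and all $\|y_i-y_j\|^2$, in $O(nkd)$ time. UpdateU changes one coordinate of each $y_i$, and hence one term of each squared distance, so it takes $O(nd+n^2)=O(nd)$ time. QueryPair is a lookup. Each other operation computes the $n$ distances from one point, in $O(kd+nk)=O(kd)$ time.

If $d<n$ and $d<k$, maintain $U$ and $A$, and run the data structure on a $d\times d$ Cholesky factor $V$ of $A$. This leaves all distances unchanged. Computing $A$ takes $O(kd^2)=O(nkd)$ time initially and $O(d^2)$ time per row update. Recomputing $V$ takes $O(d^3)=O(nd^2)$ time. These costs fit the bounds for Initialize and UpdateU. Since UpdateU rebuilds everything, it does not matter that every row of $V$ may change. ∎

From now on, $k\le d<n$.

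**Lemma 6 (Initialize and UpdateU time).** *Both operations take $O(nkd\log d)$ time, which is $O(ndL)$.*

*Proof.* Computing $y_i$ and $f_i$ takes $O(kd+k^2\log k)=O(kd\log d)$ time per point. The $2^{h+1}<4n$ weights and their tree take $O(nk)$ time. Finally, $k\log d\le d\log d=O(L)$. ∎

**Lemma 7 (UpdateX time).** *UpdateX takes $O(kd\log d+\log n)$ time, which is $O(kL+\log n)$.*

*Proof.* Recomputing $y_i$ and $f_i$ takes $O(kd\log d)$ time. Each name of $i$ equals $e^-$ for two strings $e$, and equals $e^+$ for two strings $e$. So at most eight weights change, each in $O(k+h)$ time. ∎

**Lemma 8 (QueryPair).** *QueryPair takes $O(mR)$ time and is correct with probability at least $1-\delta/n$.*

*Proof.* We have $f_i-f_j=F(y_i-y_j)$ and $\|y_i-y_j\|=\|x_i-x_j\|_A$. Each entry of $f_i-f_j$ is available in constant time, so Lemma 3 applies. ∎

**Lemma 9 (QueryAll).** *QueryAll returns the exact distances in $O(kd+kn)$ time.*

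*Proof.* Computing $v=Uq$ takes $O(kd)$ time, and each $d_i=\|v-y_i\|$ takes $O(k)$ time. ∎

*Remark.* The exact computation already meets the bound of [QRS23]. One can also keep the advantage of sketching, namely a cost per point that does not depend on $k$. Compute $Fv$ once and return Estimate$(Fv-f_i)$ for each $i$. This takes $O(kd\log d+nmR)$ time, and by Lemma 3 all the answers are correct with probability at least $1-\delta$.

## 7 Sampling

Fix a query $q$, let $v=Uq$, and let $D=\sum_{i\in[n]}d_i>0$. For $\alpha,\beta\in\{0,1\}^h$, sliding a window along the string $\alpha\beta$ gives a path from $\alpha$ to $\beta$. Its vertices and edges are

$$
\gamma_t=\alpha_{t+1}\cdots\alpha_h\,\beta_1\cdots\beta_t\quad(0\le t\le h),\qquad
e_t=\alpha_t\cdots\alpha_h\,\beta_1\cdots\beta_t\quad(1\le t\le h).
$$

Indeed $\gamma_0=\alpha$, $\gamma_h=\beta$, $e_t^-=\gamma_{t-1}$ and $e_t^+=\gamma_t$. Going from $v$ to $y_\alpha$ and then following this path to $y_\beta$ has length

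$$
b(\alpha,\beta)=d_\alpha+\sum_{t=1}^hw(e_t).
$$

Fix $\alpha$ and let $\beta$ vary. Then $e_t$ runs through all extensions of $\alpha_t\cdots\alpha_h$, each $2^{h-t}$ times. Therefore

$$
Z(\alpha):=\sum_\beta b(\alpha,\beta)=\sum_{t=0}^hZ_t,\qquad\text{where } Z_0=2^hd_\alpha\ \text{ and }\ Z_t=2^{h-t}\,W(\alpha_t\cdots\alpha_h)\ \text{ for } t\ge1. \tag{2}
$$

**Lemma 10 (Route lengths).** *We have $d_\beta\le b(\alpha,\beta)$ for all $\alpha,\beta$. For uniform $\alpha$, we have $\mathbb E[Z(\alpha)]\le(4h+2)D$.*

*Proof.* The first claim is the triangle inequality. For the second, let $\alpha$ and $\beta$ be independent and uniform. Every $\gamma_t$ is then uniform, and each index has at most two names, so $2^h\,\mathbb E[d_{\gamma_t}]\le2D$. The triangle inequality also gives $w(e_t)\le d_{\gamma_{t-1}}+d_{\gamma_t}$. Hence

$$
\mathbb E[Z(\alpha)]=2^h\,\mathbb E[b(\alpha,\beta)]\le(2h+1)\cdot2D. \qquad ∎
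$$

In particular $Z(\alpha)\ge D>0$, so the following procedure is well defined.

**Algorithm 2.** SampleExact.

```text
SampleExact(q)
    v ← U q
    repeat
        draw α uniformly from {0,1}^h and compute Z_0, ..., Z_h by (2)
        draw t in {0, ..., h} with probability Z_t / Z(α)
        if t ≥ 1:  β_1...β_t ← the last t bits of Descend(α_t...α_h)
        draw the remaining h − t bits of β uniformly
        if β < n:  with probability d_β / b(α,β), return the index named by β
```

**Lemma 11 (SampleExact).** *SampleExact returns $i$ with probability exactly $d_i/D$, in expected time $O(kd+k\log n+\log^2n)$.*

*Proof.* **Proof of Correctness.** Consider one round and condition on $\alpha$. For $t\ge1$ with $Z_t>0$, the probability of drawing $t$ and then $\beta$ is

$$
\frac{Z_t}{Z(\alpha)}\cdot\frac{w(e_t)}{W(\alpha_t\cdots\alpha_h)}\cdot2^{t-h}=\frac{w(e_t)}{Z(\alpha)}.
$$

The right side is also correct when $Z_t=0$, because then $w(e_t)=0$. For $t=0$ the probability is $d_\alpha/Z(\alpha)$. Summing over $t$, the round proposes $\beta$ with probability $b(\alpha,\beta)/Z(\alpha)$.

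By Lemma 10, the ratio $d_\beta/b(\alpha,\beta)$ is at most one. Each index has exactly one name less than $n$. Averaging over $\alpha$ gives

$$
\Pr[\text{the round returns }i]=d_i\cdot\mathbb E[1/Z(\alpha)].
$$

The second factor is positive and does not depend on $i$. Since the rounds are independent, the output is $i$ with probability $d_i/D$.

**Proof of Running Time.** By Jensen's inequality and Lemma 10, a round succeeds with probability

$$
D\cdot\mathbb E[1/Z(\alpha)]\ \ge\ \frac{D}{\mathbb E[Z(\alpha)]}\ \ge\ \frac1{4h+2}.
$$

A round computes the two distances $d_\alpha$ and $d_\beta$, reads $O(h)$ entries of the tree, and makes $O(h)$ random choices. It therefore takes $O(k+h)$ time. Including the computation of $v$, the expected time is $O(kd+h(k+h))$. ∎

This finishes the proof of Theorem 4. The number of rounds is geometric, so it exceeds $\lambda(4h+2)$ with probability at most $e^{-\lambda}$ for every positive integer $\lambda$.

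## 8 Conclusion

Online adaptive Mahalanobis distance estimation needs only an explicit table of signed sums and a sum tree of edge lengths. Neither is random, so adaptivity requires no separate analysis. The sampler uses only the triangle inequality and works in any metric space, with at most eight distance evaluations per point update.

The tables occupy $O(nk^2)$ words, which can exceed the $O(nmL)$ words used by the sketches of [QRS23]. Their theorem makes no claim about space. When space is the main concern, the random constructions of [CN20, CN22] may be preferable.

## A Exact Sampling in Worst-Case Time

This appendix explains why the sampling bound in Theorem 4 is stated in expectation. It applies to the model of Section 3.1 and allows unlimited preprocessing.

**Proposition 12.** *Let $n$ be even, $k=d=2$, $U=I$ and $x_j=(c_j,1)$, where the reals $c_1,\dots,c_n$ are algebraically independent over $\mathbb Q$. Suppose that a program, started from some fixed memory contents, answers every call SampleExact$(q)$ with the exact distribution and always within $T$ steps. Then $T=\Omega(n/\log n)$.*

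*Proof.* Take $q=(t,0)$, so that $d_j=\sqrt{(t-c_j)^2+1}$. The program returns $1$ with probability $p(t)=d_1/\sum_jd_j$. Call a function *integral* if it satisfies a monic polynomial equation with coefficients in $\mathbb R[t]$. Sums, products and square roots of integral functions are integral. We find a nonzero $H\in\mathbb R[t]$ of degree $n^{O(T)}$ such that $Hp$ is integral, and then show that $H$ has exponentially many roots.

**Upper bound on the degree.** The computation tree is finite. Go down the tree, repeatedly shrinking an open interval $J$ of values of $t$. We can arrange that every computed value is analytic and of constant sign (possibly zero) on $J$, and that every comparison has a constant outcome. We can also arrange that every branch probability is identically zero or everywhere positive, and we discard the branches of probability zero.

Now only random steps branch, each in $n^{O(1)}$ ways. So on $J$, the function $p$ is a sum of $n^{O(T)}$ path probabilities. Each path probability $g$ is computed from $t$ and real constants by $s=O(T)$ operations. All its intermediate values lie in a field $E$ of degree at most $2^s$ over $\mathbb R(t)$.

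Write each intermediate value as a fraction $P/Q$, using the usual rules for fractions and $\sqrt{P/Q}=\pm\sqrt{PQ}/Q$. By induction, $P$ and $Q$ are integral. All their conjugates over $\mathbb R(t)$ grow as $O(|t|^{2^s})$ at infinity, because an operation at most doubles the exponent.

For the final fraction $g=P/Q$, let $H_g$ be the norm of $Q$ from $E$ to $\mathbb R(t)$. It is an integral rational function, hence a polynomial. It is nonzero and has degree at most $2^s\cdot2^s$. Also $H_g/Q$ is a product of conjugates of $Q$, so $H_g\,g$ is integral. The product $H$ of the $H_g$ over all paths has degree $n^{O(T)}$, and $Hp$ is integral.

**Lower bound on the degree.** For $\sigma\in\{\pm1\}^n$, let $S_\sigma=\sum_j\sigma_jd_j$. The $d_j^2$ are distinct monic irreducible polynomials in $\mathbb R[t]$. Hence every sign change $d_j\mapsto\sigma_jd_j$ is an automorphism of $\mathbb R(t,d_1,\dots,d_n)$ over $\mathbb R(t)$.

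It follows that $H\sigma_1d_1/S_\sigma$ satisfies the same monic equation as $Hp$. By analyticity, it does so at every real $t$ with $S_\sigma(t)\ne0$. The roots of a monic equation stay bounded when its coefficients do, and $d_1\ge1$. So $H$ vanishes at every real zero of $S_\sigma$.

Suppose $\sum_j\sigma_j=0$. Then $S_\sigma(t)\to\mp\sum_j\sigma_jc_j\neq0$ as $t\to\pm\infty$, so $S_\sigma$ has a real zero.

If $\sigma'\ne\pm\sigma$, then $S_\sigma$ and $S_{\sigma'}$ have no common real zero $t_0$. Otherwise, the two independent linear relations would leave $\mathbb Q(t_0,d_1(t_0),\dots,d_n(t_0))$ with transcendence degree at most $n-1$. This is impossible, since every $c_j=t_0\pm\sqrt{d_j(t_0)^2-1}$ is algebraic over that field.

Therefore $\frac12\binom{n}{n/2}\le\deg H\le n^{O(T)}$, which gives $T=\Omega(n/\log n)$. ∎
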